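\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\id}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The maximal deviation at the parametric rate]{Can the maximal deviation of a gradually varying mean be estimated at the parametric rate? A criterion based on the gaps of the extremal set}
\author{Claude}
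\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model $X_i=\mu(i/n)+\varepsilon_i$, the relevance of a gradual change is measured by the maximal deviation $d_\infty$ of $\mu$ from a benchmark. If this deviation is attained on a set of positive Lebesgue measure, its sup-norm estimator has a Gumbel limit at a nonparametric rate. We ask when $d_\infty$ can then be estimated at the rate $n^{-1/2}$. Suppose that the extremal set has at most $\nu_j2^{j/2}$ gaps of length about $2^{-j}$. We prove that the parametric rate is attainable if and only if $\sum_j\nu_j\sqrt{\log(e+1/\nu_j)}<\infty$. If the series converges, an average that is clipped at every dyadic scale yields, for dependent errors, a uniformly valid test with parametric separation rate and asymptotically exact confidence intervals. If it diverges, every estimator misses this rate at some fixed, infinitely differentiable mean. The accuracy of the average over the true extremal set can be approached arbitrarily closely. However, no estimator is always equivalent to that average, even for concave means.
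\end{abstract}

\maketitle

\section{Introduction}

Much of change point analysis asks whether the mean of a time series is constant; see \cite{AH} for a review. For temperature records, or for a production process subject to wear, some drift is taken for granted and the interest lies in its size. In the model
\begin{equation}\label{model}
X_i=\mu(i/n)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
\cite{DW} measure this size by the time that $\mu$ spends outside a corridor. \cite{BDH} use the largest distance from a benchmark $g(\mu)$, and test
\begin{equation}\label{hyp}
H_0:\ d_\infty=\sup_{x\in[x_0,x_1]}|\mu(x)-g(\mu)|\le\Delta\qquad\text{vs.}\qquad H_1:\ d_\infty>\Delta .
\end{equation}
Their theory is organised around the set $\Ec$ on which the supremum is attained. If its Lebesgue measure $\lambda(\Ec)$ is positive, the sup-norm of a local linear estimator has a Gumbel limit, which depends on $\Ec$ only through $\lambda(\Ec)$. Under their bandwidth conditions the fluctuations are of larger order than $(n\log n)^{-3/7}$.

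When $\lambda(\Ec)>0$, however, the deviation equals $d_\infty$ for a positive fraction of the time. An oracle who knew $\Ec$ would average over it and obtain the rate $n^{-1/2}$. We ask whether this rate is available when $\Ec$ is unknown. The difficulty is that $|\mu-g(\mu)|$ may leave its maximum arbitrarily slowly and at many places. An estimate of $\Ec$ then contains points of slightly smaller deviation, which bias the average.

The answer depends on the gaps of $\Ec$. Suppose that at most $\nu_j2^{j/2}$ of them have length in $(2^{-j-1},2^{-j}]$. We show that the parametric rate is attainable on the resulting class if and only if
\begin{equation}\label{crit}
Q(\nu)=\sum_{j\ge0}\nu_j\sqrt{\log(e+1/\nu_j)}<\infty ,
\end{equation}
where terms with $\nu_j=0$ vanish. The same condition governs uniform estimation, estimation at each fixed $\mu$, and the separation rate for \eqref{hyp}. A Lipschitz derivative suffices for the positive results, and infinite differentiability does not prevent the negative ones. No concavity and no order of contact at the boundary of $\Ec$ is assumed.

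The closest work on \eqref{hyp} is the multiscale test of \cite{BD}. It is built from averages over intervals, and it is shown to detect perturbations of order $n^{-1/2}$ of a deviation that is identically $\Delta$. The extremal sets considered here need not contain any interval, and we also obtain point estimates, two-sided intervals and a converse. \cite{Hei} extends the Gumbel theory to time-varying long-run variances, for finite unions of intervals and points. \cite{Bas} treats flat extrema for functional data, where the entire curve is estimable at the rate $n^{-1/2}$. The estimation of an interval on which a regression function stays at its baseline is studied by \cite{MSBM}.

Two results for Gaussian sequences are single-scale precursors of \eqref{crit}. \cite{CDRV} estimate the smallest of $N$ means when all but $k$ of them are equal to it, and find the parametric rate for $k$ up to the order $\sqrt N$. The rate $k\sqrt{\log(1+N/k^2)}$ of \cite{CCT} for the sum of a $k$-sparse vector has the form of one term of $Q(\nu)$. Here infinitely many scales act on the same observations, and the task is to show that their effects add up. Our estimator combines the clipping of \cite{Hub} with a hierarchical scheme reminiscent of the remedian of \cite{RB}. The lower bound uses the truncated second moment method \citep[see][]{IS}.

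Section \ref{s2} fixes the setting. Section \ref{s3} introduces the iterated Huber mean and a test that is valid uniformly over the null hypothesis. In Section \ref{s4} this mean is taken over an estimate of $\Ec$, which leads to a limit distribution and exact confidence intervals. Section \ref{s5} contains the impossibility results, and the proofs are in the appendix. All results are asymptotic, and finite sample behaviour is not studied. We write $\rightsquigarrow$ for weak convergence.

\section{The estimation problem and mathematical preliminaries}\label{s2}

Let $0\le x_0<x_1\le1$. The benchmark is either a known constant or the mean of $\mu$ over a compact interval $B\subset[0,1]$ of positive length. In the first case let $w=0$ and $\hat g_n=g(\mu)$. In the second let $w=\id_B/\lambda(B)$, and let $\hat g_n$ be the mean of the $X_i$ with $i/n\in B$. This covers a target value, a historical average and the overall average. We leave out $g(\mu)=\mu(0)$, which is in general not itself estimable at the parametric rate. Put
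\[
d=\mu-g(\mu),\qquad \Ec^\pm=\{x\in[x_0,x_1]:\pm d(x)=d_\infty\},\qquad \Ec=\Ec^+\cup\Ec^- .
\]
A \emph{gap} is a bounded component $G$ of $\R\setminus\Ec$. It has \emph{order} $j$ if $2^{-j-1}<\lambda(G)\le2^{-j}$, and we define
\[
\nu_j(\Ec)=2^{-j/2}\,\#\{\text{gaps of order }j\}.
\]
Let $\Sc_L$ be the set of differentiable $\mu$ such that $|\mu'|\le L$ and $\mu'$ is $L$-Lipschitz. For a nonnegative sequence $\nu$ and fixed $L,\Delta,\lambda_0>0$ let
\[
\Mc(\nu)=\big\{\mu\in\Sc_L:\ d_\infty\ge\Delta,\ \lambda(\Ec)\ge\lambda_0,\ \nu_j(\Ec)\le\nu_j\text{ for all }j\big\}.
\]
None of the procedures below uses $L$ or $\lambda_0$.

\begin{assumption}\label{ass}
(i) There are $\sigma>0$ and, possibly on a richer probability space, standard Brownian motions $W_n$ with
\[
\max_{k\le n}\Big|\sum_{i\le k}\varepsilon_i-\sigma\sqrt n\,W_n(k/n)\Big|=o_\pr(n^{3/10}).
\]
(ii) An estimator $\hat\sigma>0$ satisfies $\hat\sigma=\sigma+O_\pr(n^{-1/5})$, uniformly in $\mu\in\Sc_L$ for each $L$.
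\end{assumption}

\begin{remark}
Assumption \ref{ass} holds for the stationary errors of \cite{BDH}. These are centred causal functions of an i.i.d.\ sequence with finite fourth moments, geometrically decaying physical dependence measure in $L^4$, and long-run variance $\sigma^2>0$. For such errors (i) holds with $o_\pr(n^{1/4})$ by \cite{BLW}. The block difference estimator of $\sigma$ with blocks of length $\asymp n^{1/3}$ has error $O_\pr(n^{-1/3})$ for $\mu=0$ \citep[Theorem 3]{WZ}. It is a seminorm of the data whose value at $(\mu(i/n))_i$ is $O(Ln^{-1/2})$, so its maximum with $1/n$ satisfies (ii).
\end{remark}

\begin{remark}
Condition \eqref{crit} holds for every finite union of intervals and points, and so for the extremal sets allowed by the concavity assumption of \cite{BDH}. It also holds for many sets without interior points. Remove $2^{k-1}$ middle intervals of length $r^k$ from $[0,1]$ in step $k=1,2,\dots$. The resulting Cantor set has positive measure for $r<1/3$, and satisfies \eqref{crit} exactly for $r<1/4$. Finally, $\nu_j\asymp j^{-1}(\log j)^{-b}$ satisfies \eqref{crit} exactly for $b>3/2$. Thus \eqref{crit} is strictly stronger than $\sum_G\lambda(G)^{1/2}<\infty$.
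\end{remark}

Let $\Dc_j$ consist of the dyadic intervals $((k-1)2^{-j},k2^{-j}]$, $1\le k\le2^j$, of \emph{level} $j$. Choose integers $J=J_n$ with $2^J\asymp n^{1/5}$ and call the members of $\Dc_J$ \emph{cells}. If $\bar X_I$ is the mean of the $X_i$ with $i/n$ in the cell $I$, put
\[
\hat D_I=\bar X_I-\hat g_n,\qquad \tau=\hat\sigma/\sqrt n .
\]
For a standard Brownian motion $W$ we write $W(A)=\int_AdW$ and
\[
Z_I=2^JW(I),\qquad \Gamma=\int_0^1w\,dW .
\]
The vector $Z-\Gamma=(Z_I-\Gamma)_{I\in\Dc_J}$ is the Gaussian counterpart of the noise in $\hat D/\tau$.

\section{Iterated Huber means and a uniformly valid test}\label{s3}

Call a sequence $a_j\ge1$, $j\ge0$, \emph{admissible} if
\[
c_j=a_j2^{-j/2}\ \text{ decreases to }0\qquad\text{and}\qquad\sum_je^{-a_j^2/4}<\infty .
\]
Let $\psi(x)=x$ for $|x|\le1$ and $\psi(x)=\operatorname{sign}(x)(2-1/|x|)$ otherwise, and put $\psi_j(x)=c_j\psi(x/c_j)$. For $y\in\R^{\Dc_J}$ define recursively
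\begin{equation}\label{rec}
T^J_I(y)=\psi_J(y_I)\quad(I\in\Dc_J),\qquad T^J_K(y)=\psi_k\big(T^J_{K'}(y)+T^J_{K''}(y)\big)\quad(K\in\Dc_k,\ k<J),
\end{equation}
where $K',K''$ are the halves of $K$. Then $H_J=T^J_{(0,1]}$ is the sum of the $y_I$, with every dyadic partial sum clipped at about $a_j$ standard deviations of white noise. It is odd, continuous and strictly increasing in each coordinate. Hence, for $z\in\R^{\Dc_J}$ and $0\ne v\in\{-1,0,1\}^{\Dc_J}$, the equation
\[
H_J\Big(\big(2^{-J}(v_Iz_I-|v_I|t)\big)_{I\in\Dc_J}\Big)=0
\]
has a unique solution $t=m(z;v)$, the \emph{iterated Huber mean}. Without clipping it would be the average of $v_Iz_I$ over the cells with $v_I\neq0$. We write $m_K(z)$ if $v_I=\id(I\subset K)$ for a dyadic interval $K$.

The construction rests on two facts proved in the appendix. On white noise, clipping changes the sum by at most $\sum_je^{-a_j^2/4}$ in $L^2$. An arbitrary change of the input on a gap of order $j$ changes $H_J$ by at most $8c_j$, so all gaps together contribute at most $8\sum_j\nu_ja_j$. The gaps never have to be located, which avoids the factor $\sqrt j$ of a union bound over their positions. Condition \eqref{crit} allows both series to be finite.

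\begin{proposition}\label{choice}
If $Q(\nu)<\infty$, there is an admissible sequence with $\sum_j\nu_ja_j<\infty$. If in addition $\nu$ is nonincreasing, one may take $a_j=4\sqrt{\log(j+3)}$.
\end{proposition}

Fix $\alpha\in(0,1)$. For $K\in\Dc_k$, $k\le J$, let $q_K$ be the $(1-\alpha2^{-2k-1})$-quantile of $|m_K(Z-\Gamma)|$, a distribution that involves no unknown quantity. Define
\[
\underline d_n=\tau\max_K\big\{|m_K(\hat D/\tau)|-q_K-1\big\},
\]
where $K$ ranges over the dyadic intervals in $[x_0,x_1]$ of level at most $J$.

\begin{theorem}\label{unif}
Let Assumption \ref{ass} hold and let $(a_j)$ be admissible.
\begin{enumerate}
\item For every $L$, $\ \limsup_n\sup_{\mu\in\Sc_L}\pr(\underline d_n>d_\infty)\le\alpha$.
\item For every $\mu\in\Sc_L$ and $\eta>0$, $\ \pr(\underline d_n<d_\infty-\eta)\to0$.
\item If $\sum_j\nu_ja_j<\infty$, then
\[
\lim_{M\to\infty}\limsup_n\sup_{\mu\in\Mc(\nu)}\pr\big(\sqrt n\,|\underline d_n-d_\infty|>M\big)=0 .
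\]
\end{enumerate}
\end{theorem}

The following consequence is immediate. Its first two assertions require nothing of the extremal set.

\begin{corollary}\label{test}
The test that rejects $H_0$ in \eqref{hyp} when $\underline d_n>\Delta$ has asymptotic level $\alpha$, uniformly on $\Sc_L$. It is consistent against each alternative in $\Sc_L$. If $\sum_j\nu_ja_j<\infty$ and $M_n\to\infty$, its power tends to one uniformly over all $\mu\in\Mc(\nu)$ with $d_\infty\ge\Delta+M_n/\sqrt n$.
\end{corollary}

\section{Exact inference based on an estimate of the extremal set}\label{s4}

The preceding test is conservative, and each of its statistics uses only a part of $\Ec$. We now take one mean over an estimate of the whole set, obtained by thresholding as in \cite{BDH}. Let $\rho_n\to0$ and $n^{1/5}\rho_n\to\infty$. For cells $I\subset[x_0,x_1]$ put
\[
\hat s_I=\operatorname{sign}(\hat D_I)\,\id\Big(|\hat D_I|\ge\max_{I'\subset[x_0,x_1]}|\hat D_{I'}|-\rho_n\Big),
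\]
with $\operatorname{sign}(0)=1$, and put $\hat s_I=0$ for the other cells. Define
\[
\check d_n=\tau\,m(\hat D/\tau;\hat s),\qquad m_n^*=m(Z^*-\Gamma^*;\hat s),
\]
where $Z^*,\Gamma^*$ are computed from a Brownian motion independent of the data. The conditional distribution function $F_n^*$ of $m_n^*$ and its quantiles $q^*_\gamma$ can be simulated.

To describe the limit, write $\lambda_A=\lambda(\cdot\cap A)$. For a function $\xi$ on the dyadic intervals, $H_J(\xi)$ and $T_K^J(\xi)$ refer to its restriction to $\Dc_J$. Put
\begin{equation}\label{theta}
\Theta_A(\xi)=\inf\Big\{t\in\R:\ \limsup_{J\to\infty}H_J(\xi-t\lambda_A)<0\Big\}.
\end{equation}
With $s=\id_{\Ec^+}-\id_{\Ec^-}$, let
\begin{equation}\label{xi}
\Theta=\Theta_\Ec(\xi_s),\qquad\text{where}\quad\xi_s(K)=\int_Ks\,dW-\Gamma\int_Ks\,d\lambda .
\end{equation}

\begin{theorem}\label{limit}
Let Assumption \ref{ass} hold and let $(a_j)$ be admissible. Suppose that $\mu\in\Sc_L$, $d_\infty>0$, $\lambda(\Ec)>0$ and $\sum_j\nu_j(\Ec)a_j<\infty$.
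\begin{enumerate}
\item $\Theta$ is almost surely finite, has a continuous distribution function $F$, and
\[
\sqrt n\,(\check d_n-d_\infty)/\hat\sigma\rightsquigarrow\Theta .
\]
\item $\sup_t|F_n^*(t)-F(t)|\to0$ in probability.
\item If $(a_j)$ is replaced by $(Ca_j)$ and $C\to\infty$, then $\Theta\rightsquigarrow N(0,V)$, where
\[
V=\frac1{\lambda(\Ec)^2}\int_0^1\Big(s-w\int_0^1s\,d\lambda\Big)^2d\lambda .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{ci}
Under the assumptions of Theorem \ref{limit}, the interval
\[
\big[\check d_n-\tau q^*_{1-\alpha/2},\ \check d_n-\tau q^*_{\alpha/2}\big]
\]
has length $O_\pr(n^{-1/2})$ and covers $d_\infty$ with probability tending to $1-\alpha$. The probability of $\check d_n>\Delta+\tau q^*_{1-\alpha}$ tends to $0$, $\alpha$ or $1$ according as $d_\infty$ is smaller than, equal to or larger than $\Delta$.
\end{corollary}

\begin{remark}
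(i) For a known benchmark, $V=1/\lambda(\Ec)$. For $B=[0,x_0]$ and $\Ec=\Ec^+$, $V=1/\lambda(\Ec)+1/x_0$. When $\Ec$ is a finite union of intervals, $\sigma^2V/n$ is the asymptotic variance of the oracle average. So the measure of the extremal set, which is a location parameter in the Gumbel limit, acts here as the usable fraction of the sample.

(ii) The limit depends neither on $\rho_n$, which may tend to zero arbitrarily slowly, nor on the shape of $d$ outside $\Ec$. The single choice $a_j=4\sqrt{\log(j+3)}$ covers all extremal sets of positive measure with
\[
\sum_G\sqrt{\lambda(G)\log\log(e^e/\lambda(G))}<\infty .
\]

(iii) Like the Gumbel limit, Theorem \ref{limit} concerns a fixed $\mu$. It makes no claim for $\lambda(\Ec)=0$. The guarantee over the whole null hypothesis is the one in Corollary \ref{test}.
\end{remark}

\section{Necessity of the gap condition and failure of the oracle property}\label{s5}

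In this section the errors are independent and standard normal. Fix $\mu_0\in C^\infty[0,1]$ with $d_\infty=\Delta$ and $\Ec=\Ec^+=E$, where $E$ is an interval of positive length with dyadic rational endpoints. Such functions exist for every benchmark. Indeed, take a smooth $0\le\chi\le1$ with $\{\chi=1\}=E\subset[x_0,x_1]$ and $\int w\chi<1/2$, and let $\mu_0=g(0)+\Delta\chi/(1-\int w\chi)$. We assume that $\lambda_0<\lambda(E)$ and that $\mu_0\in\Sc_{L'}$ for some $L'<L$.

\begin{theorem}\label{lower}
Suppose that $Q(\nu)=\infty$.
\begin{enumerate}
\item If tests $\phi_n$ satisfy $\limsup_n\ex_{\mu_0}\phi_n\le\alpha$, then for every $M>0$
\[
\limsup_n\ \inf\big\{\ex_\mu\phi_n:\ \mu\in\Mc(\nu)\cap C^\infty,\ d_\infty\ge\Delta+M/\sqrt n\big\}\le\alpha .
\]
\item For every sequence of estimators $\tilde d_n$ there is a fixed $\mu\in\Mc(\nu)\cap C^\infty$ under which $\sqrt n(\tilde d_n-d_\infty)$ is not bounded in probability.
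\end{enumerate}
\end{theorem}

Together with Proposition \ref{choice} and Theorem \ref{unif}, this answers the question of the title.

\begin{corollary}
The following statements are equivalent.
\begin{enumerate}
\item $Q(\nu)<\infty$.
\item Some estimator of $d_\infty$ is $\sqrt n$-consistent uniformly on $\Mc(\nu)$.
\item Some estimator of $d_\infty$ is $\sqrt n$-consistent at each $\mu\in\Mc(\nu)\cap C^\infty$.
\end{enumerate}
\end{corollary}

In view of Theorem \ref{limit}(3), one might let the clipping constants grow with $n$ in order to reproduce the oracle. No method achieves this, even for functions that meet all assumptions of \cite{BDH}. Let $g\equiv0$ and $[x_0,x_1]=[0,1]$. Let $\mathcal C_b$ be the set of positive, concave $C^\infty$ functions with $\Ec=[0,b]$, and let $\bar X_{[0,b]}$ be the mean of the $X_i$ with $i/n\le b$.

\begin{theorem}\label{oracle}
Suppose that $\tilde d_n=\bar X_{[0,b]}+o_\pr(n^{-1/2})$ for every $b\in(1/2,1]$ and $\mu\in\mathcal C_b$. Then there is a $\mu\in\mathcal C_{1/2}$ under which $\sqrt n(\tilde d_n-d_\infty)$ is not bounded in probability.
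\end{theorem}

Oracle properties in parametric models are known to fail along sequences of parameters \citep{LP}. Here the failure occurs at a fixed mean function.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Write $W=W_n$ and $\bar d_I=2^J\int_Id\,d\lambda$. A cell contains $n2^{-J}+O(1)\asymp n^{4/5}$ design points, and the mean of $\mu$ over these points differs from $2^J\int_I\mu$ by $O(L/n)$. By Assumption \ref{ass}(i) and the modulus of continuity of $W$,
\[
\hat D_I=\bar d_I+\sigma n^{-1/2}(Z_I-\Gamma)+o_\pr(n^{-1/2}),
\]
uniformly in $I$ and $\mu\in\Sc_L$. Since $\max_I|Z_I|=O_\pr(n^{1/10}\sqrt{\log n})$, Assumption \ref{ass}(ii) gives, again uniformly on $\Sc_L$,
\begin{equation}\label{exp}
\hat D_I/\tau=\bar d_I/\tau+Z_I-\Gamma+r_I,\qquad r^*=\max_I|r_I|=o_\pr(1).
\end{equation}

Let $u=d_\infty-|d|$, and call a gap \emph{short} if its order is at least $J$. If $L2^{-J}<d_\infty$, then $d$ has constant sign on a short gap $G$. As $u$ vanishes at both ends of $G$, we have $u\le L\lambda(G)^2$ on $G$. Hence
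\begin{equation}\label{short}
\sqrt n\sum_{G\text{ short}}\int_Gu\le L\sqrt n\,2^{-5J/2}\sum_{j\ge J}\nu_j(\Ec)=O\Big(\sum_{j\ge J}\nu_j(\Ec)\Big).
\end{equation}
We write $c(K)=c_k$ for $K\in\Dc_k$. Note that an interval of length at most $2^{-j}$ meets at most two members of $\Dc_j$.

\begin{proposition}\label{det}
Let $\Kc$ be a family of dyadic subintervals of a dyadic interval $K$, all of level at most $J$. Then
\[
|T_K^J(y)-T_K^J(y')|\le4\sum_{K_1\in\Kc}c(K_1)+\sum_I|y_I-y'_I| ,
\]
where the last sum is over the cells $I\subset K$ that lie in no member of $\Kc$.
\end{proposition}

\begin{proof}
If $K\in\Kc$, use $|\psi|\le2$. Otherwise use that $\psi$ is $1$-Lipschitz. This settles the case of a cell, and reduces any other case to the two halves of $K$.
\end{proof}

For a Borel set $A\subset[0,1]$ let $W_A=W(\cdot\cap A)$. Put $\beta_k=\sum_{j\ge k}e^{-a_j^2/4}$.

\begin{proposition}\label{gauss}
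For $K\in\Dc_k$, the variables $T_K^J(W_A)$ converge almost surely and in $L^2$ to a limit $T_K^\infty(W_A)$. For $k\le J\le\infty$ they are centred, and
\[
\|T_K^J(W_A)-W_A(K)\|_2\le2^{-k/2}\beta_k .
\]
\end{proposition}

\begin{proof}
Omit the argument $W_A$, and set $T_K^{k-1}=W_A(K)$ for $K\in\Dc_k$. All these variables are odd functions of $W_A$ and hence centred. It suffices to show that
\begin{equation}\label{inc}
\|T_K^J-T_K^{J-1}\|_2^2\le2^{-k}e^{-a_J^2/2},\qquad K\in\Dc_k,\ k\le J,
\end{equation}
because these norms are then summable in $J$. For $k=J$ use $|x-\psi_J(x)|\le(|x|-c_J)_+$, the bound $\operatorname{Var}W_A(K)\le2^{-J}$, and $\ex(|N|-a)_+^2\le e^{-a^2/2}$ for standard normal $N$. For $k<J$, both $T_K^J$ and $T_K^{J-1}$ obey \eqref{rec}, so
\[
|T_K^J-T_K^{J-1}|\le\big|(T_{K'}^J-T_{K'}^{J-1})+(T_{K''}^J-T_{K''}^{J-1})\big| .
\]
The two differences are independent and centred. Their second moments therefore add, and \eqref{inc} follows by downward induction on $k$.
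\end{proof}

For $f\in L^2(A)$ write $(f\lambda)(K)=\int_Kf$. By the Cameron--Martin theorem, the law of $W_A+f\lambda$ has a density with respect to that of $W_A$, and this density has $L^2$-norm $\exp(\|f\|_2^2/2)$. We repeatedly use that almost sure statements and convergence in probability carry over to absolutely continuous laws.

\begin{proposition}\label{root}
Let $\lambda(A)>0$, and let the law of $\xi$ be absolutely continuous with respect to that of $W_A$. Then $\Theta_A(\xi)$ is almost surely finite and has no atoms. Almost surely,
\begin{equation}\label{sign}
\begin{aligned}
\liminf_JH_J(\xi-t\lambda_A)&>0\quad\text{for all }t<\Theta_A(\xi),\\
\limsup_JH_J(\xi-t\lambda_A)&<0\quad\text{for all }t>\Theta_A(\xi).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
We may take $\xi=W_A$. Almost surely the limits $T_K^\infty(W_A-t\lambda_A)$ exist for all $K$ and all rational $t$. They obey the recursion \eqref{rec} and are nonincreasing in $t$. Let $h(t)$ be the limit for $K=(0,1]$.

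First, $h$ is almost surely strictly decreasing on the rationals. Suppose that $h(t)=h(t')$ with $t<t'$. As $\psi$ is strictly increasing, the values of $T_K^\infty$ at $t$ and $t'$ then agree for every $K$. By independence and Proposition \ref{gauss},
\[
\Big\|\sum_{K\in\Dc_k}T_K^\infty(W_A)-W(A)\Big\|_2\le\beta_k\to0 .
\]
By absolute continuity, $\sum_{K\in\Dc_k}T_K^\infty(W_A-t\lambda_A)\to W(A)-t\lambda(A)$ in probability, and likewise for $t'$. These limits differ, so $\pr(h(t)=h(t'))=0$.

Next, $h$ changes sign. For any function $\xi'$ on the dyadic intervals define
\[
H_*(\xi')=\lim_{t\to\infty}\limsup_JH_J(\xi'-t\lambda_A).
\]
By monotonicity, $H_*(\xi'+f\lambda)=H_*(\xi')$ for each bounded $f$ that vanishes outside $A$. Take an orthonormal basis $(f_i)$ of $L^2(A)$ consisting of bounded functions, and let $\zeta_i=\int f_i\,dW$. Then
\[
H_*(W_A)=H_*\Big(W_A-\sum_{i\le l}\zeta_if_i\lambda\Big)
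\]
is independent of $\zeta_1,\dots,\zeta_l$ for every $l$. It is also a function of $(\zeta_i)_i$, so it is almost surely constant. The constant is negative, because $H_*(W_A)\le h(1)<h(0)$ and $\ex h(0)=0$. Thus almost surely $h(t)<0$ for large $t$, and by symmetry $h(-t)>0$ for large $t$. Finiteness and \eqref{sign} follow, first for rational $t$ and then by monotonicity for all $t$.

Finally, let $\zeta=W(A)/\lambda(A)$. By \eqref{theta}, $\Theta_A(W_A)=\zeta+\Theta_A(W_A-\zeta\lambda_A)$. The summands are independent and $\zeta$ is a nondegenerate normal variable, so there are no atoms.
\end{proof}

\subsection{Proofs for Section \ref{s3}}

\begin{proof}[Proof of Proposition \ref{choice}]
Let $\tilde\nu_j=\max\{2^{-j},\max_{i\le j}2^{i-j}\nu_i\}$ and $a_j^2=4\log(e+1/\tilde\nu_j)$. Then $\sum_je^{-a_j^2/4}\le\sum_j\tilde\nu_j\le2+2\sum_j\nu_j<\infty$ and $\sum_j\nu_ja_j\le2Q(\nu)$. From $\tilde\nu_{j+1}\ge\tilde\nu_j/2$ and $a_j^2\ge4$ we get $a_{j+1}^2\le(1+\log2)a_j^2$, so $c_j$ decreases geometrically.

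The sequence $4\sqrt{\log(j+3)}$ is clearly admissible. A summable nonincreasing sequence satisfies $\nu_j=O(1/j)$, and then $\log(j+3)=O(\log(e+1/\nu_j))$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unif}]
The map $m_K$ is odd, nondecreasing and equivariant under addition of constants. As $|\bar d_I|\le d_\infty$ for $I\subset[x_0,x_1]$, \eqref{exp} gives
\begin{equation}\label{up}
(\underline d_n-d_\infty)/\tau\le\max_K\big\{|m_K(Z-\Gamma)|-q_K\big\}+r^*-1 .
\end{equation}
The maximum is positive with probability at most $\sum_k2^k\alpha2^{-2k-1}=\alpha$, which proves (1).

For fixed $K$, Proposition \ref{root} with $A=K$ shows that $m_K(Z)$ is bounded in probability. Hence $q_K$ is bounded in $n$. For (2), choose a dyadic $K\subset[x_0,x_1]$ on which $d$ or $-d$ is at least $d_\infty-\eta/2$. Then \eqref{exp} gives $\underline d_n\ge d_\infty-\eta/2-O_\pr(\tau)$.

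We turn to (3). In \eqref{up}, the levels above $k$ give a positive term with probability at most $2^{-k}$, and the finitely many other terms are bounded in probability. It remains to bound $\underline d_n$ from below.

Fix $\eta>0$ and choose $z>0$ with $\pr(N\le2-z)\le\eta$. Let $S=\sum_j\nu_ja_j$, and take $k$ so large that
\[
2+2S2^{k/2}\le\lambda_02^{k-1},\quad L2^{-k}<\Delta,\quad \frac{16S}{\lambda_02^{k}}\le\frac{2^{-k/2}}2,\quad e^{z^2/2}\beta_k\le\eta .
\]
Let $\mu\in\Mc(\nu)$. Call $K\in\Dc_k$ good if it meets $\Ec$, but meets neither a gap of order less than $k$ nor an unbounded component of $\R\setminus\Ec$. At least $\lambda_02^k$ members of $\Dc_k$ meet $\Ec$. Those among them that are not good contain one of the at most $2+2S2^{k/2}$ endpoints of these components. So there are at least $\lambda_02^{k-1}$ good intervals. Each lies in $[x_0,x_1]$, and $d$ has constant sign on it.

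Let $\Kc$ consist, for all $j\ge k$, of the members of $\Dc_j$ that meet a gap of order $j$. Then $4\sum_{K_1\in\Kc}c(K_1)\le8S$. Hence there is a good $K$ with
\[
4\sum_{K_1\in\Kc,\ K_1\subset K}c(K_1)\le2^{-k/2}/2 .
\]
By symmetry assume that $d>0$ on $K$. Put $t=d_\infty/\tau-\Gamma-r^*-z2^{k/2}$ and $y_I=2^{-J}(\hat D_I/\tau-t)$. For $I\subset K$, \eqref{exp} gives
\[
y_I\ge W(I)+z2^{k/2}\lambda(I)-\tau^{-1}\int_Iu .
\]
A cell in $K$ that lies in no member of $\Kc$ of level less than $J$ meets only short gaps. Monotonicity, Proposition \ref{det} and \eqref{short} therefore yield, uniformly on $\Mc(\nu)$,
\[
T_K^J(y)\ge T_K^J(W_K+z2^{k/2}\lambda_K)-2^{-k/2}/2-o_\pr(1).
\]
By Proposition \ref{gauss}, the Cameron--Martin theorem and the Cauchy--Schwarz inequality,
\[
\ex\big|T_K^J(W_K+z2^{k/2}\lambda_K)-W(K)-z2^{-k/2}\big|\le e^{z^2/2}2^{-k/2}\beta_k\le\eta2^{-k/2}.
\]
Thus $T_K^J(W_K+z2^{k/2}\lambda_K)\ge2^{-k/2}$ with probability at least $1-2\eta$. With probability at least $1-2\eta-o(1)$ we therefore have $T_K^J(y)>0$, which means $m_K(\hat D/\tau)>t$. On this event
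\[
\underline d_n\ge d_\infty-\tau\big(|\Gamma|+r^*+z2^{k/2}+q_K+1\big).
\]
Since $k$ depends on neither $\mu$ nor $n$, this proves (3).
\end{proof}

\subsection{Proofs for Section \ref{s4}}

\begin{proof}[Proof of Theorem \ref{limit}]
\emph{Step 1: the limit.} We show that the law of $\xi_s$ in \eqref{xi} is absolutely continuous with respect to the law $P$ of $W_\Ec$. The set function $\xi^0(K)=\int_Ks\,dW$ has law $P$, which settles the case $w=0$. Otherwise $\lambda(B\setminus\Ec)>0$. If not, continuity would make $d$ a nonzero constant on $B$, although $\int_Bd\,d\lambda=0$. Given $\xi^0$, the variable $\Gamma$ is therefore normal and nondegenerate. So the law of $(\xi^0,\Gamma)$ is absolutely continuous with respect to the product of $P$ and Lebesgue measure. For each fixed $\gamma$, the law of $\xi^0-\gamma s\lambda$ is absolutely continuous with respect to $P$, and the claim follows from Fubini's theorem. Hence Proposition \ref{root} applies to $\xi_s$.

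\emph{Step 2: the selected cells.} Fix an integer $k$ and let $J\ge k$. By \eqref{exp},
\[
\max_I\sup_{x\in I}|\hat D_I-d(x)|=O_\pr(n^{-1/5})=o_\pr(\rho_n).
\]
Moreover, the compact sets $\{x\in[x_0,x_1]:u(x)\le\rho\}$ decrease to $\Ec$ as $\rho\downarrow0$. So with probability tending to one:
\begin{enumerate}
\item[(a)] $\hat s_I\ne0$ for each cell $I\subset[x_0,x_1]$ that meets $\Ec$;
\item[(b)] if $\hat s_I\ne0$, then $\hat s_Id>0$ on $I$, and all points of $I$ are within $2^{-k}$ of $\Ec$.
\end{enumerate}

\emph{Step 3: comparison with the limit.} Fix $t\in\R$, assume (a) and (b), and put
\[
y^0_I=2^{-J}\{\hat s_I(Z_I-\Gamma)-|\hat s_I|t\},\qquad y'_I=\xi_s(I)-t\lambda_\Ec(I).
\]
Call a cell regular if it meets no component of $\R\setminus\Ec$ other than short gaps. A regular cell lies in $[x_0,x_1]$. It does not fit into a short gap, so it meets $\Ec$. By (a) and (b), $\hat s_I=s$ on $I\cap\Ec$. Hence
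\[
\sum_{I\text{ regular}}|y_I^0-y_I'|\le R_n=\sum_{I\text{ regular}}\big\{|W(I\setminus\Ec)|+(|\Gamma|+|t|)\lambda(I\setminus\Ec)\big\}.
\]
The variable $R_n$ does not involve $\hat s$. We have $\ex R_n\to0$, because
\[
\sum_{I\text{ regular}}\lambda(I\setminus\Ec)^{1/2}\le2\sum_{G\text{ short}}\lambda(G)^{1/2}\le2\sum_{j\ge J}\nu_j(\Ec)\to0 .
\]

Now let $y$ be any vector with $y_I=0$ whenever $\hat s_I=0$. Let $I$ be a cell that is not regular and has $y_I\ne y'_I$. Then $\hat s_I\ne0$ or $I$ meets $\Ec$, so all points of $I$ are within $2^{-k}$ of $\Ec$. Also, $I$ meets a gap of some order $j<J$ or an unbounded component. The points of a gap of order $j$ that are within $2^{-k}$ of $\Ec$ are covered by four members of $\Dc_{j\vee k}$. The corresponding points of $(0,1]$ in the two unbounded components are covered by four members of $\Dc_k$. The cell $I$ lies in one of these covering intervals, so Proposition \ref{det} gives
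\begin{equation}\label{comp}
|H_J(y)-H_J(\xi_s-t\lambda_\Ec)|\le e_k+R_n+\sum_{I\text{ regular}}|y_I-y_I^0|,
\end{equation}
where
\[
e_k=16c_k+16\sum_j2^{j/2}\nu_j(\Ec)c_{j\vee k}.
\]
Since $c_j\downarrow0$ and $\sum_j\nu_j(\Ec)a_j<\infty$, dominated convergence shows that $e_k\to0$. The bound \eqref{comp} is pathwise, so the dependence between $\hat s$ and $W$ does not matter.

\emph{Step 4: conclusion.} Take $y_I=2^{-J}\{\hat s_I\hat D_I/\tau-|\hat s_I|(d_\infty/\tau+t)\}$. Then $(\check d_n-d_\infty)/\tau\le t$ if and only if $H_J(y)\le0$. For regular cells, \eqref{exp} gives $|y_I-y^0_I|\le\tau^{-1}\int_Iu+2^{-J}r^*$. The last sum in \eqref{comp} is thus $o_\pr(1)$ by \eqref{short}. As $k$ is arbitrary,
\[
H_J(y)=H_J(\xi_s-t\lambda_\Ec)+o_\pr(1).
\]
By \eqref{sign} and $\pr(\Theta=t)=0$, the symmetric difference of the events $\{H_J(y)\le0\}$ and $\{\Theta\le t\}$ has probability tending to zero. This proves (1).

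For (2), apply \eqref{comp} with $y=y^0$ and with the independent Brownian motion in place of $W$. Let $\Theta^*$ be the corresponding variable \eqref{xi}, which is independent of the data. As before, the symmetric difference of $\{m_n^*\le t\}$ and $\{\Theta^*\le t\}$ has probability tending to zero. This probability bounds $\ex|F_n^*(t)-F(t)|$. The convergence is uniform in $t$ because $F$ is continuous.

For (3), note that $\beta_0\to0$ as $C\to\infty$. By Proposition \ref{gauss} and absolute continuity, $\lim_JH_J(\xi_s-t\lambda_\Ec)$ then tends in probability to $\xi_s((0,1])-t\lambda(\Ec)$ for each $t$. By \eqref{sign}, $\Theta$ tends in probability to $\xi_s((0,1])/\lambda(\Ec)$, which has law $N(0,V)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ci}]
By parts (1) and (2) of the theorem and the continuity of $F$, we have $q^*_\gamma=O_\pr(1)$ and $F(q_\gamma^*)\to\gamma$ in probability for each $\gamma\in(0,1)$. Moreover, $F((\check d_n-d_\infty)/\tau)$ is asymptotically uniform on $[0,1]$. All assertions follow.
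\end{proof}

\subsection{Proofs for Section \ref{s5}}

Let $P^n_\mu$ denote the law of the sample. The next result hides a large constant shift behind many small dips, placed independently at many scales.

\begin{proposition}\label{prior}
Let $Q(\nu)=\infty$, $M\ge1$, $\eta\in(0,1)$ and $j_0\in\mathbb N$. There is a probability measure $\pi$ on a finite set of $C^\infty$ functions $f=\theta-u_f$ with the following properties.
\begin{enumerate}
\item $\theta\ge M$ is a constant, $u_f\ge0$ and $|\int wf|<1$.
\item The set $\{u_f>0\}$ has measure at most $\eta$. It is the union of the interiors of finitely many dyadic intervals of levels at least $j_0$, of which at most $\nu_j2^{j/2}$ have level $j$.
\item For all large $n$ and all $\mu$, the total variation distance between $\int P^n_{\mu+f/\sqrt n}\,d\pi(f)$ and $P^n_\mu$ is at most $\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
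For $j\ge1$ let $\nu'_j=\min(\nu_j,1)$ if $\nu_j\ge j^{-2}$, and $\nu'_j=0$ otherwise. Then $Q(\nu')=\infty$. We only use levels with $\nu'_j>0$. For $\delta\in(0,e^{-2})$ put
\[
\gamma_j=\delta\nu'_j,\qquad b_j=\sqrt{\tfrac12\log(1/\gamma_j)} .
\]
Since $1/\gamma_j\ge e+1/\nu'_j$, the series $\sum_j\gamma_jb_j$ diverges. Its terms are at most one. So for each $j_1\ge j_0$ there is a finite set $\Lambda$ of levels $j\ge j_1$ with
\[
\theta=\sum_{j\in\Lambda}\gamma_jb_j\in[M,M+1],\qquad\text{and hence}\quad\sum_{j\in\Lambda}\gamma_j\le\omega=\frac{M+1}{\sqrt{\frac12\log(1/\delta)}} .
\]
We will choose first $\delta$ small and then $j_1$ large.

For $K\in\Dc_j$, $j\in\Lambda$, let $h_K=b_j2^{j/2}\id_K$ and $p_K=\gamma_j2^{-j/2}$. Let $U_K$ be independent Bernoulli variables with means $p_K$. On $(0,1]$ define the centred random function
\[
\tilde f=\sum_K(p_K-U_K)h_K=\theta-\sum_KU_Kh_K .
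\]
Put $\varphi(x)=e^x-1-x\ge0$ and $\Psi(h)=\sum_Kp_K\varphi(\langle h,h_K\rangle)$, with the inner product of $L^2[0,1]$. For all real $x$ we have $\ex e^{x(U_K-p_K)}\le e^{p_K\varphi(x)}$. Therefore, for each nonrandom $h$,
\begin{equation}\label{mgf}
\ex e^{-\langle h,\tilde f\rangle}\le e^{\Psi(h)} .
\end{equation}

We first bound $\Psi(h_K)$ for $K\in\Dc_j$. Exactly $2^{(i-j)_+}$ intervals $K_1\in\Dc_i$ meet $K$, and for them $\langle h_K,h_{K_1}\rangle=b_ib_j2^{-|i-j|/2}$. For $x\ge0$ we have $\varphi(x)\le x^2e^x/2$ and $x\le e^{x/2}$. The latter gives
\[
b_i^2b_j^2e^{b_ib_j}\le e^{b_i^2+b_j^2}=(\gamma_i\gamma_j)^{-1/2}.
\]
Consequently,
\[
\Psi(h_K)\le\frac12\sum_{i\in\Lambda}2^{(i-j)_+}\gamma_i2^{-i/2}\frac{2^{-|i-j|}}{(\gamma_i\gamma_j)^{1/2}}=\frac1{2(2^j\gamma_j)^{1/2}}\sum_{i\in\Lambda}\gamma_i^{1/2}2^{-|i-j|/2}.
\]
As $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$ and $\gamma_j\ge\delta j^{-2}$, this is at most one for large $j_1$. Now use $\ex\tilde f=0$, then \eqref{mgf}, and $e^x-1\le2x$ on $[0,1]$:
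\begin{equation}\label{psi}
\ex\Psi(-\tilde f)=\sum_Kp_K\big(\ex e^{-\langle h_K,\tilde f\rangle}-1\big)\le\sum_{i,j\in\Lambda}(\gamma_i\gamma_j)^{1/2}2^{-|i-j|/2}\le6\omega .
\end{equation}

Let $\Omega_0$ be the event that
\[
\Psi(-\tilde f)\le\sqrt\omega,\qquad\Big|\int w\tilde f\Big|<1,\qquad\sum_{K\in\Dc_j}U_K\le\nu'_j2^{j/2}\quad\text{for all }j\in\Lambda .
\]
The variance of $\int w\tilde f$ is at most $\|w\|_\infty^2\sum_{j\in\Lambda}\gamma_jb_j^2\,2^{-j/2}$, and $\gamma_jb_j^2\le1$. The count at level $j$ has mean and variance at most $\delta\nu'_j2^{j/2}$. By \eqref{psi} and the inequalities of Markov and Chebyshev,
\[
1-\pr(\Omega_0)\le6\sqrt\omega+\sum_{j\ge j_1}(\|w\|_\infty^2+j^2)2^{-j/2}.
\]
Let $\tilde\pi$ be the law of $\tilde f$ given $\Omega_0$. In the following double integral we keep the restriction to $\Omega_0$ for $f$, drop it for $f'$, and apply \eqref{mgf} with $h=-f$:
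\begin{equation}\label{chi}
\iint e^{\langle f,f'\rangle}\,d\tilde\pi(f)\,d\tilde\pi(f')\le\frac{e^{\sqrt\omega}}{\pr(\Omega_0)}<1+\eta^2 .
\end{equation}
The last inequality holds for small $\delta$ and large $j_1$. On $\Omega_0$, the intervals with $U_K=1$ have total length at most $\sum_{j\ge j_1}2^{-j/2}$, which is at most $\eta$ for large $j_1$.

Finally, in $\theta-\sum_KU_Kh_K$ replace each $h_K$ by a nonnegative $C^\infty$ function that is positive exactly on the interior of $K$. If these finitely many functions are close enough to the $h_K$ in $L^2$, the resulting law $\pi$ satisfies (1) and (2), and the double integral in \eqref{chi} stays below $1+\eta^2$. One plus the $\chi^2$-divergence of the mixture from $P^n_\mu$ equals
\[
\iint\exp\Big\{\frac1n\sum_{i=1}^nf(i/n)f'(i/n)\Big\}\,d\pi(f)\,d\pi(f').
\]
This does not depend on $\mu$ and converges to that double integral. The total variation distance is at most the square root of the $\chi^2$-divergence, so (3) follows.
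\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $\delta_0>0$ such that $\Ec^-=\emptyset$ for all continuous $\mu$ with $\|\mu-\mu_0\|_\infty\le\delta_0$. Suppose that such a function has the form
\begin{equation}\label{form}
\mu=\mu_0+\text{constant}-\tilde u,\qquad\tilde u\ge0,
\end{equation}
where $\{\tilde u>0\}$ is a union of open dyadic intervals and has measure at most $\lambda(E)-\lambda_0$. Then $\Ec=E\setminus\{\tilde u>0\}$. We only use levels $j$ for which the endpoints of $E$ are multiples of $2^{-j}$. Since open dyadic intervals are nested or disjoint, every gap is then one of the given intervals.

If $\mu$ and $\mu+f/\sqrt n$ are both of this kind, with $f$ from Proposition \ref{prior}, then
\begin{equation}\label{shift}
d_\infty(\mu+f/\sqrt n)-d_\infty(\mu)=\Big(\theta-\int wf\Big)\Big/\sqrt n\ \ge\ (M-1)/\sqrt n .
\end{equation}

(1) Apply Proposition \ref{prior} with $M+1$ in place of $M$ and with $\eta<\lambda(E)-\lambda_0$. For large $n$, all functions $\mu_0+f/\sqrt n$ belong to the set over which the infimum is taken. Their average power is at most $\ex_{\mu_0}\phi_n+\eta$. Now let $\eta\to0$.

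(2) Suppose that $\tilde d_n$ is $\sqrt n$-consistent at each member of $\Mc(\nu)\cap C^\infty$. We construct members $\mu_r$ of the form \eqref{form} and sample sizes $n_1<n_2<\dots$ with
\begin{equation}\label{bad}
P^{n_r}_{\mu_r}\big(\sqrt{n_r}\{\tilde d_{n_r}-d_\infty(\mu_r)\}\le-r-1\big)\ge3/4 .
\end{equation}
The functional $d_\infty$ is continuous in the sup-norm, and so is $\mu\mapsto P_\mu^{n_r}$ in total variation. Hence \eqref{bad} yields a $\delta_r>0$ such that
\begin{equation}\label{ball}
P^{n_r}_{\mu}\big(\sqrt{n_r}\{\tilde d_{n_r}-d_\infty(\mu)\}\le-r\big)\ge1/2\qquad\text{whenever }\|\mu-\mu_r\|_\infty\le\delta_r .
\end{equation}

Given $\mu_{r-1}$, choose $C_r>0$ such that, for all large $n$, the event $\sqrt n\{\tilde d_n-d_\infty(\mu_{r-1})\}\le C_r$ has probability at least $7/8$ under $\mu_{r-1}$. Apply Proposition \ref{prior} with $M=C_r+r+2$, with $\eta=2^{-r-2}(\lambda(E)-\lambda_0)$, and with $j_0$ above all levels used so far. For each large $n$ there is an $f$ in the support of $\pi$ such that the same event has probability at least $3/4$ under $\mu_{r-1}+f/\sqrt n$. Let $\mu_r$ be this function for $n=n_r$. As the support is finite, we can take $n_r$ so large that
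\begin{equation}\label{small}
\max_{0\le i\le r+1}\|\mu_r^{(i)}-\mu_{r-1}^{(i)}\|_\infty\le2^{-r}\min\{L-L',\delta_0,\dots,\delta_{r-1}\}.
\end{equation}
Different stages use different levels, so $\mu_r\in\Mc(\nu)$. Inequality \eqref{bad} follows from \eqref{shift}.

By \eqref{small}, the $\mu_r$ converge to some $\mu\in C^\infty\cap\Sc_L$ with $\|\mu-\mu_r\|_\infty\le\delta_r$ for all $r\ge0$. The constant added at stage $r$ is at most $\|\mu_r-\mu_{r-1}\|_\infty$, so these constants are summable. Thus $\mu$ has the form \eqref{form}, with the intervals of all stages, and $\mu\in\Mc(\nu)$. By \eqref{ball}, $\tilde d_n$ is not $\sqrt n$-consistent at $\mu$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Start from $\mu_0\equiv1$ and let $b_r=(1+2^{-r})/2$. For $r\ge1$ choose a convex $C^\infty$ function $u_r\ge0$ that vanishes exactly on $[0,b_r]$ and has mean $r+3$ over $[0,b_{r-1}]$. Suppose that $\mu_{r-1}\in\mathcal C_{b_{r-1}}$ with $d_\infty=1$ has been constructed. The laws $P^n_{\mu_{r-1}-u_r/\sqrt n}$ are contiguous to $P^n_{\mu_{r-1}}$. So $\tilde d_n=\bar X_{[0,b_{r-1}]}+o_\pr(n^{-1/2})$ holds under them as well, and
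\[
\sqrt n(\tilde d_n-1)\rightsquigarrow N(-r-3,1/b_{r-1}).
\]
The variance is at most $2$. For large $n_r$, the function $\mu_r=\mu_{r-1}-u_r/\sqrt{n_r}$ therefore satisfies \eqref{bad}, belongs to $\mathcal C_{b_r}$ and has $d_\infty=1$. Choose $\delta_r$ as in \eqref{ball}, and impose \eqref{small} with $\delta_0=1/2$ and without the term $L-L'$. The limit $\mu=1-\sum_ru_r/\sqrt{n_r}$ is positive, concave and infinitely differentiable, with extremal set $\bigcap_r[0,b_r]=[0,1/2]$. It satisfies \eqref{ball} for every $r$, which proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aue and Horv\'ath(2013)]{AH} Aue, A. and Horv\'ath, L. (2013). Structural breaks in time series. \emph{J. Time Series Anal.} 34, 1--16.

\bibitem[Bastian(2026)]{Bas} Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.

\bibitem[Bastian and Dette(2025)]{BD} Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.

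\bibitem[Berkes et al.(2014)]{BLW} Berkes, I., Liu, W. and Wu, W. B. (2014). Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.} 42, 794--817.

\bibitem[B\"ucher et al.(2021)]{BDH} B\"ucher, A., Dette, H. and Heinrichs, F. (2021). Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. \emph{Ann. Statist.} 49, 3583--3617. arXiv:2002.06143.

\bibitem[Carpentier et al.(2021)]{CDRV} Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 272--294.

\bibitem[Collier et al.(2017)]{CCT} Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.

\bibitem[Dette and Wu(2019)]{DW} Dette, H. and Wu, W. (2019). Detecting relevant changes in the mean of nonstationary processes: a mass excess approach. \emph{Ann. Statist.} 47, 3578--3608.

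\bibitem[Heinrichs(2026)]{Hei} Heinrichs, F. (2026). Testing for stable intervals in non-stationary time series. arXiv:2608.24194.

\bibitem[Huber(1964)]{Hub} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

\bibitem[Leeb and P\"otscher(2005)]{LP} Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.

\bibitem[Mallik et al.(2011)]{MSBM} Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. \emph{Biometrika} 98, 887--900.

\bibitem[Rousseeuw and Bassett(1990)]{RB} Rousseeuw, P. J. and Bassett, G. W. (1990). The remedian: a robust averaging method for large data sets. \emph{J. Amer. Statist. Assoc.} 85, 97--104.

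\bibitem[Wu and Zhao(2007)]{WZ} Wu, W. B. and Zhao, Z. (2007). Inference of trends in time series. \emph{J. R. Stat. Soc. Ser. B} 69, 391--410.

\end{thebibliography}

\end{document}
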